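# Federated Coverage Bandits with Regret against the True Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online data summarization, and coverage rewards in general, under bandit feedback. Agents select at most $k$ of $n$ arms and observe one noisy reward for the selection. Known polynomial regret bounds compare them with a $1-1/e$ fraction of the optimum. For general submodular rewards, this loss is unavoidable even with unlimited computation. We show that for coverage rewards of polynomial size it can be removed.

A coverage function with $M$ atoms can be reconstructed on all feasible sets from polynomially many noisy queries to feasible sets. The error is nearly linear in the noise, and no separation or conditioning assumption is needed. Summarizing a dataset $\mathcal D$ is a special case, with $M\le n|\mathcal D|+1$. As a result, each of $m$ cooperating agents attains regret $\tilde{\mathcal O}(\mathrm{poly}(n,M)\,m^{-1/3}T^{2/3}+kM)$ against the exact optimum, using $\tilde{\mathcal O}(kM)$ communication rounds. The exponents of $m$ and $T$ are optimal until the horizon is exponential in $k$. The $T^{2/3}$ rate also holds when an oblivious adversary chooses the data points. The server runs in polynomial time given an exact offline solver, and it cannot do so without one unless $\mathrm{NP}=\mathrm{RP}$.

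## 1. Introduction

In a combinatorial multi-armed bandit (MAB), an agent repeatedly plays a set of arms. Under *bandit feedback*, it sees a noisy reward for the whole set and nothing about the individual arms. In the federated version, several agents face the same problem and pool their estimates through a server. Fourati et al. (2024) introduced this version and applied it to stochastic data summarization, where the arms are candidate representatives of a dataset. Their bound for that problem is $\tilde{\mathcal O}(k^{2/3}n^{1/3}m^{-1/3}T^{2/3})$.

Like most guarantees in this area, their bound is on the $\alpha$-regret with $\alpha=1-1/e$. There are two distinct reasons for this benchmark.

- The first is computational. Beating $1-1/e$ is NP-hard even for an explicit coverage function (Feige, 1998).
- The second is statistical. For general monotone submodular functions, polynomially many evaluations cannot beat it by a constant (Nemhauser & Wolsey, 1978).

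Regret against the optimum is therefore usually considered out of reach unless the horizon is exponential.

The difference between these reasons matters. A server can spend computation, for example on an integer programming solver, whereas every sample costs an agent one decision. The approximate benchmark can also say very little. If all similarities in a dataset lie in $[1-1/e,1]$, then every nonempty summary has nonpositive $(1-1/e)$-regret.

We show that only the computational obstacle applies to data summarization. The rate $m^{-1/3}T^{2/3}$ is attainable with $\alpha=1$, at a cost polynomial in the size of the instance.

The proof starts from the fact that, for a coverage function $f$, the quantity $1-f(S\cup S')$ is an inner product between vectors representing $S$ and $S'$. Feasible queries therefore measure distances between linear combinations of sets of size at most $k/2$. Adding an arm contracts these distances, so local errors add up instead of multiplying. This lets a small dictionary of sets certify the values of exponentially many sets that were never played. A second-order correction then makes the error linear in the noise, which gives the optimal exponent.

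**Contributions:** We prove that coverage functions can be reconstructed resiliently from feasible queries (Theorem 5.4). We derive a polynomial regret bound against the true optimum, with linear speedup and a number of rounds logarithmic in $T$ (Theorem 5.5). We show that its exponents are optimal (Theorem 5.6). We show that a polynomial dependence on $M$ is necessary, and that the result fails for partition matroids (Proposition 5.7). Finally, we extend the $T^{2/3}$ bound to adversarial rewards (Theorem 5.8).

| Rewards | $\alpha$ | Prior bound | Our bound |
|---|---|---|---|
| Stochastic monotone submodular | $1-1/e$ | $\tilde{\mathcal O}(k^{2/3}n^{1/3}m^{-1/3}T^{2/3})$ $^*$ | – |
| Stochastic coverage | $1$ | $\tilde{\mathcal O}(\sqrt{n^kT})$ $^\dagger$ | $\tilde{\mathcal O}(n^{2/3}k^6M^2m^{-1/3}T^{2/3}+kM)$ |
| Stochastic coverage, $k\le mT\le2^k$ | $1$ | – | $\Omega(k^{-2/3}m^{-1/3}T^{2/3})$ |
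| Adversarial coverage, $m=1$ | $1$ | $\tilde{\mathcal O}(\sqrt{n^kT})$ $^\dagger$ | $\tilde{\mathcal O}(\mathrm{poly}(n,M)\,T^{2/3})$ |

*Table 1. Regret per agent under bandit feedback. $^*$Fourati et al. (2024). $^\dagger$One agent treating every set as a separate arm (Auer et al., 2002).*

## 2. Problem Statement

Let $\Omega$ be a set of $n$ arms, let $2\le k\le n$, and let $\mathbb S=\{S\subseteq\Omega:|S|\le k\}$. For $S\subseteq\Omega$, define a function on $2^\Omega$ by
$$\chi_S(C)=\mathbf 1\{C\cap S=\emptyset\}.$$
Then $\chi_\emptyset=1$ and $\chi_S\chi_{S'}=\chi_{S\cup S'}$.

All measures in this paper are finite nonnegative measures on $2^\Omega$. We write $\mu[\phi]=\sum_C\mu(C)\phi(C)$ and $\|\phi\|_\mu=\mu[\phi^2]^{1/2}$. The *atoms* of $\mu$ are the sets of positive mass. A probability measure $\mu$ defines the *coverage function*
$$f_\mu(S)=1-\mu[\chi_S].$$
An atom represents an element to be covered, identified with the set of arms that cover it.

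At each time $t\le T$, each agent $i\le m$ plays $S_{i,t}\in\mathbb S$. It receives an independent reward in $[0,1]$ with mean $f(S_{i,t})$, where $f=f_\mu$. The agents know a bound $M$ on the number of atoms of $\mu$, and nothing else about it. In a communication round, they upload messages and the server broadcasts a reply. With $S^\star\in\arg\max_{S\in\mathbb S}f(S)$, the regret of agent $i$ is
$$\mathcal R_i(T)=\sum_{t=1}^T\big(f(S^\star)-f(S_{i,t})\big).$$
The $\alpha$-regret replaces $f(S^\star)$ by $\alpha f(S^\star)$. We assume $T\ge2$, and $\tilde{\mathcal O}$ hides factors polylogarithmic in $n,M,m,T$.

## 3. Related Work

Table 1 compares our bounds with the earlier ones that apply to this problem.

**Approximate Regret:** Radlinski et al. (2008) and Streeter & Golovin (2008) gave $(1-1/e)$-regret algorithms for coverage and submodular bandits. Nie et al. (2023) and Fourati et al. (2024) convert noise-tolerant offline algorithms into stochastic bandit algorithms, and we use their explore-then-commit scheme. Recent work improves the rates and widens the constraints, but keeps an approximation factor (Aggarwal, 2026; Nikolaou & Terzi, 2026; Wan & Zhang, 2026). Yue & Guestrin (2011) learn the weights of known coverage features. Here the atoms themselves are unknown.

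**Lower Bounds:** Simchowitz et al. (2016) show that, with unrestricted dependence among arms, finding the best set can require examining all $\binom nk$ candidates. Proposition 5.7 uses the same idea of a hidden high-order dependence, while controlling $M$. Tajdini et al. (2024) prove $T^{2/3}$ lower bounds against a greedy benchmark. Theorem 5.6 follows the pattern of costly informative actions from partial monitoring (Cesa-Bianchi et al., 2006).

**Learning Coverage Functions:** The closest earlier result is by Chakrabarty & Huang (2012). They recover a coverage function from $\mathcal O(Mn)$ *exact* queries of *unrestricted* size. Neither is available in a bandit problem. Feldman & Kothari (2014) learn coverage functions on most sets under the uniform distribution, which does not locate the best set. Partial identification (Wigderson & Yehudayoff, 2012) recovers sparse distributions under noise, with bounds quasi-polynomial in the support size.

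**Low-Rank Techniques:** Growing a basis until it is closed under one-step extensions goes back to automata learning (Angluin, 1987; Beimel et al., 2000). Using positivity to turn closure into a certificate is the idea behind flat extensions of moment matrices (Curto & Fialkow, 1996). Liu & Moitra (2025) and Golowich et al. (2025) control compounding errors when learning low-rank sequence models from queries. Our determinant potential is standard in linear bandits (Abbasi-Yadkori et al., 2011). The new ingredient is a certificate that needs no conditioning assumption, uses only feasible sets, and has error linear in the noise.

## 4. Coverage Multi-Agent MAB Framework

We first describe the offline reconstruction algorithm and then its multi-agent use.

### 4.1. Offline Resilient Reconstruction

The functions $\chi_Q$ are the multilinear monomials in the variables $\chi_{\{a\}}$, so they are linearly independent. For a *polynomial* $p=\sum_Qc_Q\chi_Q$, its *support* is $\{Q:c_Q\ne0\}$, and we write $|p|_1=\sum_Q|c_Q|$. We have $|pq|_1\le|p|_1|q|_1$, and $|p(C)|\le|p|_1$ for every $C$.

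Fix an order on $\Omega$. Let $S_{\le j}$ be the *prefix* formed by the first $j$ arms of $S$, and let $S_{>j}=S\setminus S_{\le j}$. Given an integer $N\ge1$ and a tolerance $\zeta>0$, set
$$h=\lfloor k/2\rfloor,\qquad\lambda=N\zeta,\qquad\psi=n^2k^3N^3,\qquad\delta=31k^4N^{3/2}.$$

**Definition 4.1 (Dictionary and closure).** A *dictionary* $\mathcal B$ is a family of sets of size at most $h$ that contains $\emptyset$ and has at most $N$ members of each size. We write $\mathcal B_j$ for its members of size $j$. Its *closure* is
$$\overline{\mathcal B}=\mathbb S\cap\{Q_1\cup Q_2\cup Q_3\cup E:\ Q_1,Q_2,Q_3\in\mathcal B,\ E\subseteq\Omega,\ |E|\le2\}.$$
Measures $\mu$ and $\nu$ are *close* if $|\mu[\chi_Q]-\nu[\chi_Q]|\le\zeta$ for all $Q\in\overline{\mathcal B}$.

The closure has at most $n^2(hN+1)^3\le\psi$ members.

**Definition 4.2 (Distance to the dictionary).** Let $\mathcal P_j=\{\sum_{Q\in\mathcal B_j}c_Q\chi_Q:\sum_Qc_Q^2\le1\}$. For $|S|\le h$, define
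$$D_\nu(S)=\min_{p\in\mathcal P_{|S|}}\|\chi_S-p\|_\nu^2.$$

Algorithm 1 fits any coverage function to the answers received so far. It then asks whether, under that hypothesis, some set is far from the dictionary.

> **Algorithm 1: Reconstruct$(\xi,N)$**
>
> Set $\zeta=2\xi$ and $\mathcal B=\{\emptyset\}$. Repeat at most $N$ times:
>
> 1. Obtain an estimate $\bar f(Q)$ for every $Q\in\overline{\mathcal B}$ not queried before.
> 2. Find a probability measure $\nu$ with $|f_\nu(Q)-\bar f(Q)|\le\xi$ for all $Q\in\overline{\mathcal B}$. If there is none, fail.
> 3. If some $S$ with $|S|\le h$ has $D_\nu(S)>9h^2\lambda$, add all prefixes of one such $S$ to $\mathcal B$. Otherwise, return $\nu$.
>
> If nothing was returned, fail.

The hypothesis $\nu$ need not have few atoms, and its atoms need not resemble those of $\mu$.

### 4.2. Offline-to-Online Multi-Agent Framework

> **Algorithm 2: Federated coverage bandit**
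>
> Set $N=\lceil hM\log_2(1+mT)\rceil$, $\;L=\ln(2\psi T)$, $\;\xi=\big(\frac{\psi L}{\delta mT}\big)^{1/3}$, and $s=\lceil L/(2\xi^2)\rceil$.
>
> *Exploration.* The server runs Reconstruct$(\xi,N)$. Each set requested in Step 1 is played $s$ times in total, with the plays of the batch divided evenly among the agents. The agents then upload their sums, and the server forms the empirical means.
>
> *Exploitation.* The server broadcasts $\Theta\in\arg\max_{S\in\mathbb S}f_\nu(S)$, or any feasible set after a failure. All agents play $\Theta$ until time $T$.

**Remark 4.3 (Computation).** On rational inputs, the server runs in polynomial time with an NP oracle, such as an exact solver for maximum coverage.

- Step 2 is a linear program with polynomially many constraints. Separation for its dual maximizes an explicit polynomial $p(C)$ over $C\subseteq\Omega$. The ellipsoid method therefore finds a solution with polynomially many atoms (Grötschel et al., 1988).
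- Step 3 is an NP search, since $D_\nu(S)$ is the minimum of a convex quadratic over a ball. Approximate values suffice, because Lemma 5.1 leaves a gap between $8h^2\lambda$ and $9h^2\lambda$.

Conversely, a polynomial-time learner with regret $\mathrm{poly}(n,M)T^{2/3}$ would solve maximum coverage in randomized polynomial time. One would simulate the rewards and return the best set played.

## 5. Theoretical Analysis

We bound the number of rounds, then the reconstruction error, and then the regret.

### 5.1. Communication Analysis

A *rule* assigns a polynomial $p_S\in\mathcal P_{|S|}$ to each set $S$ with $|S|\le h$, where $p_\emptyset=1$. The *$\nu$-rule* uses minimizers in Definition 4.2. The *error* of a set is $e_S=\chi_S-p_S$. If $S$ is nonempty and $a$ is its last arm, its *residual* is
$$r_S=\chi_{\{a\}}\,p_{S\setminus\{a\}}-p_S.$$

The error involves $S$ itself, which may never have been queried. The residual involves only the dictionary and one more arm, so the queries determine its norm up to noise. This gives the following lemma, proved in Appendix A.

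**Lemma 5.1.** *Let $\mu$ and $\nu$ be close.*

*(a) If $D_\nu(S)>8h^2\lambda$, then some prefix $S'$ of $S$ has $D_\mu(S')>\lambda$.*

*(b) If $D_\nu(S)\le9h^2\lambda$ for all $|S|\le h$, then every residual of the $\nu$-rule satisfies $\mu[r_S^2]\le40h^2\lambda$ and $\nu[r_S^2]\le40h^2\lambda$.*

By part (a), a set that looks new under the hypothesis has a prefix that is new under the truth. The next lemma, also proved in Appendix A, limits how often this can happen.

**Lemma 5.2.** *Let $\pi$ be a measure with at most $M$ atoms, and let $N\ge hM\log_2(1+\pi[1]/\zeta)$. Start from $\mathcal B=\{\emptyset\}$, and let each update add all prefixes of one set of size at most $h$. Call an update productive if one of these prefixes has $D_\pi>\lambda$ just before it. Then the first $N$ updates cannot all be productive.*

### 5.2. Estimation Analysis

Residuals with squared norm of order $\xi$ directly determine $f$ up to order $\sqrt\xi$. That would give regret $T^{4/5}$. The following lemma, proved in Appendix B, cancels the first-order error without leaving the feasible sets.

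**Lemma 5.3.** *Fix a rule. For each $U\in\mathbb S$ there is a polynomial $P_U$, supported on $\overline{\mathcal B}$ and with $|P_U|_1\le5hN^{3/2}$, such that every measure $\pi$ satisfies*
$$\pi\big[|\chi_U-P_U|\big]\le3h^2\sqrt N\,\max_S\pi[r_S^2].$$

**Theorem 5.4 (Resilient reconstruction).** *Let $f=f_\mu$ have at most $M$ atoms, let $\xi>0$, and let $N\ge hM\log_2(1+\frac1{2\xi})$. Suppose every estimate given to Algorithm 1 is within $\xi$ of the true value. Then the algorithm queries at most $\psi$ feasible sets, in at most $N$ batches, and returns $\nu$ with*
$$\max_{U\in\mathbb S}|f_\nu(U)-f(U)|\le\delta\xi.$$

*Proof.* The measure $\mu$ is always feasible in Step 2, and every feasible $\nu$ is close to $\mu$. By Lemma 5.1(a), every update is productive for $\pi=\mu$. By Lemma 5.2, the algorithm returns within $N$ iterations. All its queries lie in the final closure.

At termination, take the $\nu$-rule and fix $U\in\mathbb S$. Closeness gives $|\mu[P_U]-\nu[P_U]|\le5hN^{3/2}\zeta$. Applying Lemmas 5.1(b) and 5.3 to both measures yields
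$$|\mu[\chi_U]-\nu[\chi_U]|\le5hN^{3/2}\zeta+2\cdot3h^2\sqrt N\cdot40h^2N\zeta\le245h^4N^{3/2}\zeta.$$
Since $h\le k/2$ and $\zeta=2\xi$, this is at most $\delta\xi$. ∎

The estimation errors may be adversarial. In the terminology of Fourati et al. (2024), maximizing $f_\nu$ is a resilient approximation with $\alpha=1$, except that it is told $\xi$ and its parameters contain powers of $\log(1/\xi)$. The bound $M$ is used only for termination. Whenever the algorithm returns, its error guarantee holds however many atoms $\mu$ has.

### 5.3. Regret Analysis

**Theorem 5.5.** *For every coverage reward with at most $M$ atoms, Algorithm 2 uses at most $N=\mathcal O(kM\log(mT))$ communication rounds, and every agent $i$ satisfies*
$$\mathbb E[\mathcal R_i(T)]\le3\delta^{2/3}(\psi L)^{1/3}m^{-1/3}T^{2/3}+N+1=\tilde{\mathcal O}\big(n^{2/3}k^6M^2m^{-1/3}T^{2/3}+kM\big).$$

The first term equals $3\delta\xi T$, so the claim is trivial if $\xi>1$. Assume $\xi\le1$. Since $L\ge2$, we then have $s\le L/\xi^2$.

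Since $\psi/\delta\ge1/31$ and $mT\ge2$, we also have $2\xi\ge1/(mT)$. Hence $N$ meets the condition of Theorem 5.4.

#### 5.3.1. Regret under the Good Event

Let $\mathcal E$ be the event that all estimates are within $\xi$ of their means. A batch of $q$ queries takes $\lceil qs/m\rceil$ steps. Exploration therefore lasts at most
$$\frac{\psi s}m+N\le\frac{\psi L}{m\xi^2}+N=\delta\xi T+N$$
steps, each costing at most $1$. On $\mathcal E$, Theorem 5.4 gives $f(S^\star)-f(\Theta)\le2\delta\xi$. Thus $\mathcal R_i(T)\le3\delta\xi T+N$ on $\mathcal E$.

#### 5.3.2. Regret under Any Event

Each estimate uses $s$ samples drawn after its set was chosen. Hoeffding's inequality, applied conditionally on the past, and a union bound give
$$\mathbb P(\mathcal E^c)\le2\psi e^{-2s\xi^2}\le1/T.$$
The regret never exceeds $T$, so $\mathcal E^c$ adds at most $1$ in expectation. This proves Theorem 5.5. ∎

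### 5.4. Optimality and Adversarial Rewards

The next two statements are proved in Appendix C. They hold with unlimited computation and communication.

**Theorem 5.6.** *Let $n=2k$ and $k\le mT\le2^k$. For every algorithm there is a coverage instance with at most $2k+2$ atoms on which*
$$\frac1m\sum_i\mathbb E[\mathcal R_i(T)]\ge\frac1{25}\,k^{-2/3}m^{-1/3}T^{2/3}.$$

In particular, no bound of the form $\mathrm{poly}(n,M)T^c$ with $c<2/3$ is possible.

**Proposition 5.7.** *In each of the following settings, every algorithm has average expected regret at least $2^{-k-1}T$ on some coverage instance, even with noiseless rewards.*

*(a) The feasible family is $\mathbb S$, $M=2n^k$, and $mT\le\frac12\binom nk$.*

*(b) The arms form $k$ equal blocks, at most one arm per block may be played, $M=4^k$, and $mT\le\frac12(n/k)^k$.*

Take $k$ to be a large constant and let $n$ grow. Part (a) shows that any bound $\mathrm{poly}(n)M^aT^{2/3}$ needs $a\ge1/3$. Part (b) shows that partition matroids admit no bound $\mathrm{poly}(n,M)T^c$ with $c<1$. So having few atoms does not by itself explain Theorem 5.5. The algorithm also needs to be able to play unions of half-size sets.

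The i.i.d. assumption can be dropped, as we prove in Appendix D.

**Theorem 5.8.** *Let $\mu_1,\dots,\mu_T$ be probability measures, fixed in advance, whose atoms lie in one unknown family of at most $M$ sets. Suppose the reward at time $t$ lies in $[0,1]$ and has conditional mean $f_{\mu_t}(S_t)$. Then a single agent with bandit feedback can guarantee*
$$\max_{S\in\mathbb S}\sum_tf_{\mu_t}(S)-\mathbb E\sum_tf_{\mu_t}(S_t)=\tilde{\mathcal O}\big(\mathrm{poly}(n,M)\,T^{2/3}\big).$$

## 6. Application to Data Summarization

Let $\mathcal D$ be a dataset and let $\sigma:\mathcal D\times\Omega\to[0,1]$ be an arbitrary unknown similarity. The summarization, or facility location, objective is
$$f(S)=\frac1{|\mathcal D|}\sum_{u\in\mathcal D}\max_{v\in S}\sigma(u,v),\qquad f(\emptyset)=0.$$
In the stochastic version of Fourati et al. (2024), an agent observes only the score of $S$ on a random batch of data points.

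Draw $u\in\mathcal D$ and $\theta\in[0,1]$ uniformly, and let $\mu$ be the law of $\{v:\sigma(u,v)>\theta\}$. Then $f=f_\mu$. Each data point contributes at most $n$ nonempty atoms, so $M\le n|\mathcal D|+1$.

**Corollary 6.1.** *Stochastic data summarization admits regret $\tilde{\mathcal O}(n^{8/3}k^6|\mathcal D|^2m^{-1/3}T^{2/3}+kn|\mathcal D|)$ per agent against the best summary. If an oblivious adversary chooses the batches, one agent can attain regret $\tilde{\mathcal O}(\mathrm{poly}(n,|\mathcal D|)\,T^{2/3})$.*

The instances behind Theorem 5.6 are summarization problems with $|\mathcal D|=n$, so the exponents are optimal here too. Regret with $\alpha=1$ is unchanged when a constant is added to the rewards. Taking $\sigma=1-\mathrm{dist}$, with distances in $[0,1]$, therefore gives the same guarantee for minimizing the $k$-medoids cost.

The dataset size can also disappear from the bound. Suppose the points lie in $\mathbb R^d$ and $\sigma$ is a nonincreasing function of Euclidean distance. Every atom is then the intersection of $\Omega$ with a ball. Balls have VC dimension $d+1$, so the Sauer–Shelah lemma gives $M\le(n+1)^{d+1}$.

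**Corollary 6.2.** *For such similarities in fixed dimension, each agent attains regret $\tilde{\mathcal O}(\mathrm{poly}(n)(m^{-1/3}T^{2/3}+1))$ against the best summary, for every data distribution.*

## Conclusion

For coverage rewards of polynomial size under a cardinality constraint, the factor $1-1/e$ is a purely computational barrier. The true optimum can be learned from bandit feedback with polynomial regret, at the optimal rate $m^{-1/3}T^{2/3}$.

Our polynomial factors are large, and we do not claim that the algorithm is practical. Their best values remain open. We also leave open whether some constant factor above $1-1/e$ is attainable with no dependence on $M$.

## A. Communication Rounds Analysis

We first record facts that hold for every rule. If $a$ is the last arm of $S$, the definitions give
$$e_S=\chi_{\{a\}}\,e_{S\setminus\{a\}}+r_S.$$
Since $e_\emptyset=0$, iterating yields
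$$e_S=\sum_{j=1}^{|S|}r_{S_{\le j}}\,\chi_{S_{>j}}.\tag{1}$$
Every $\chi_Q$ takes values in $\{0,1\}$. Hence, for every measure $\pi$,
$$\|r_S\|_\pi\le\|e_S\|_\pi+\|e_{S\setminus\{a\}}\|_\pi,\qquad\|e_S\|_\pi\le\sum_{j=1}^{|S|}\|r_{S_{\le j}}\|_\pi.\tag{2}$$

By Cauchy–Schwarz, $|p_S|_1\le\sqrt N$. Therefore $|r_S|_1\le2\sqrt N$ and $|r_S^2|_1\le4N$.

Each set in the support of $r_S$ has size at most $h$ and consists of a dictionary member and at most one more arm. The union of two such sets has size at most $k$, so $r_S^2$ is supported on $\overline{\mathcal B}$. It follows that close measures satisfy
$$\big|\mu[r_S^2]-\nu[r_S^2]\big|\le4N\zeta=4\lambda.\tag{3}$$

*Proof of Lemma 5.1.* (a) Suppose every prefix of $S$ has $D_\mu\le\lambda$, and take the $\mu$-rule. By (2), $\mu[r_{S_{\le j}}^2]\le4\lambda$ for each $j$. By (3), $\nu[r_{S_{\le j}}^2]\le8\lambda$. By (2) again,
$$D_\nu(S)\le\|e_S\|_\nu^2\le8h^2\lambda,$$
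which contradicts the hypothesis.

(b) For the $\nu$-rule, (2) gives $\nu[r_S^2]\le36h^2\lambda$. Then (3) gives $\mu[r_S^2]\le36h^2\lambda+4\lambda\le40h^2\lambda$. ∎

*Proof of Lemma 5.2.* Let $x_S$ be the vector with entries $\sqrt{\pi(C)}\,\chi_S(C)$, indexed by the atoms $C$ of $\pi$. It has at most $M$ coordinates, and $\|x_S\|^2\le\pi[1]$. For $1\le j\le h$, let
$$G_j=I+\lambda^{-1}\sum_{Q\in\mathcal B_j}x_Qx_Q^\top.$$
For $|S|=j$, the ridge regression identity states that
$$\lambda^{-1}x_S^\top G_j^{-1}x_S=\min_c\Big\{\|c\|^2+\lambda^{-1}\Big\|x_S-\sum_{Q\in\mathcal B_j}c_Qx_Q\Big\|^2\Big\}.$$

Suppose $D_\pi(S)>\lambda$. The minimum then exceeds $1$, since otherwise its minimizer would show that $D_\pi(S)\le\lambda$. Also $S\notin\mathcal B$, because members of $\mathcal B$ have distance zero. Adding $S$ therefore multiplies $\det G_j$ by $1+\lambda^{-1}x_S^\top G_j^{-1}x_S>2$.

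No addition decreases a determinant, so $N$ productive updates would give $\prod_j\det G_j>2^N$. However, after $N$ updates each $\mathcal B_j$ has at most $N$ members. Every eigenvalue of $G_j$ is then at most $1+N\pi[1]/\lambda=1+\pi[1]/\zeta$. Hence
$$\prod_j\det G_j\le(1+\pi[1]/\zeta)^{hM}\le2^N,$$
a contradiction. ∎

## B. Estimation Analysis

*Proof of Lemma 5.3.* For $|A|\le h$, replace each suffix in (1) by its approximation and define
$$d_A=\sum_{j=1}^{|A|}r_{A_{\le j}}\,p_{A_{>j}}.$$
Then
$$e_A-d_A=\sum_{j=1}^{|A|}r_{A_{\le j}}\,e_{A_{>j}}.\tag{4}$$
Partition $U$ into sets $A,A',E$ with $|A|,|A'|\le h$ and $|E|\le1$. Set
$$P_U=\chi_E\,(p_Ap_{A'}+d_Ap_{A'}+p_Ad_{A'}).$$

*Support.* A set in the support of $d_A$ is a union of two dictionary members and at most one more arm. Its size is at most $j+(|A|-j)=|A|$. So each set in the support of $P_U$ is a union of at most three dictionary members and at most two more arms. Its size is at most $|A|+|A'|+|E|\le k$, and it lies in $\overline{\mathcal B}$.

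*Coefficients.* We have $|d_A|_1\le2hN$. Hence $|P_U|_1\le N+4hN^{3/2}\le5hN^{3/2}$.

*Error.* Expanding $\chi_U=\chi_E(p_A+e_A)(p_{A'}+e_{A'})$ gives
$$\chi_U-P_U=\chi_E\big(e_Ae_{A'}+(e_A-d_A)p_{A'}+p_A(e_{A'}-d_{A'})\big).$$
Let $\rho=\max_S\|r_S\|_\pi$. By (2), every error has norm at most $h\rho$. Cauchy–Schwarz and (4) give
$$\pi[|e_Ae_{A'}|]\le h^2\rho^2,\qquad\pi[|e_A-d_A|]\le h^2\rho^2,\qquad\pi[|e_{A'}-d_{A'}|]\le h^2\rho^2.$$
Finally, $|p_A|$ and $|p_{A'}|$ are at most $\sqrt N$ pointwise. The total is at most $(1+2\sqrt N)h^2\rho^2\le3h^2\sqrt N\rho^2$. ∎

## C. Lower Bounds

One learner making $\tau=mT$ plays can simulate all the agents. It therefore suffices to bound the total regret of such a learner.

### C.1. Proof of Theorem 5.6

*Instances.* The arms are $(j,b)$ for $j\le k$ and $b\in\{0,1\}$, grouped into $k$ pairs. A *transversal* contains one arm from each pair. Let $\epsilon=\frac12(k/\tau)^{1/3}\le\frac12$. Rewards are Bernoulli, and there are $2k$ data points $u_1,\dots,u_k,u_1',\dots,u_k'$.

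In every instance, $u_j$ has similarity $1$ to the arms of pair $j$ and $1/2$ to all other arms. In the instance $f_z$, for $z\in\{0,1\}^k$, the point $u_j'$ has similarity $\epsilon$ to the arms in
$$C_j=\{(i,1-z_i):i<j\}\cup\{(j,z_j)\}$$
and $0$ to the others. In the reference instance $g$, the points $u_1',\dots,u_{k-1}'$ have similarity $\epsilon$ to all arms, and $u_k'$ has similarity $0$ to all arms. Each instance has at most $2k+2$ atoms.

Let a nonempty feasible set $S$ miss $\ell$ pairs and $b_z(S)$ of the sets $C_j$. Then
$$g(S)=\frac{k-\ell/2+\epsilon(k-1)}{2k},\qquad f_z(S)=g(S)+\frac{\epsilon(1-b_z(S))}{2k}.$$
Both values lie in $[1/4,3/4]$. The empty set has value $0$ in all instances.

*Transversals.* If $\ell=0$, then $S$ is a transversal. It misses $C_j$ exactly when $j$ is the first position at which it differs from $S_z=\{(j,z_j):j\le k\}$. Thus $b_z(S_z)=0$, and $b_z(S)=1$ for all other transversals. It follows that, under $f_z$, every feasible set other than $S_z$ has regret at least $\epsilon/(2k)$.

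*Other sets.* Suppose $\ell\ge1$. If $S$ misses $C_j$ but meets pair $j$, then it contains $(j,1-z_j)$ and meets every later set $C_{j'}$. Hence $b_z(S)\le\ell+1$, and
$$(f_z(S)-g(S))^2\le\frac{\epsilon^2\ell^2}{4k^2}\le\epsilon^2\,\frac{\ell}{4k}.$$
Here $\ell/(4k)$ is exactly the regret of $S$ under $g$.

*Change of measure.* Let $R$ be the expected total regret under $g$. If $R\ge1/(100\epsilon^2)=\frac1{25}(\tau/k)^{2/3}$, we are done. Assume otherwise.

Bernoulli means $p,q\in[1/4,3/4]$ have divergence at most $\frac{16}3(p-q)^2$. Under $g$, the expected number of plays of $S_z$, averaged over $z$, is at most $\tau2^{-k}\le1$. The chain rule for divergence gives
$$2^{-k}\sum_z\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{f_z})\le\frac{16}3\epsilon^2\Big(R+\frac1{4k^2}\Big)<0.14.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.27$. So the expected fraction of plays of $S_z$ under $f_z$, averaged over $z$, is at most $2^{-k}+0.27\le0.52$. Some $z$ therefore has total regret at least
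$$0.48\,\tau\,\frac{\epsilon}{2k}=0.12\,(\tau/k)^{2/3}.$$
Dividing by $m$ proves the theorem. ∎

### C.2. Proof of Proposition 5.7

In each setting we give $J$ candidate sets $S^\star$ of size $k$. For each candidate we construct an instance with $f(S^\star)=1$ and $f(S)=1-2^{-|S|}$ for every other feasible $S$.

This suffices. Choose $S^\star$ uniformly. Until it is played, the observations do not depend on it. With $\tau\le J/2$ plays, it is therefore missed with probability at least $1/2$, in which case every play costs at least $2^{-k}$.

(a) All $J=\binom nk$ sets of size $k$ are candidates. Choose $d$ with $n^k<2^d\le2n^k$. Draw vectors $v_a\in\mathbb F_2^d$, for $a\in\Omega$, uniformly subject to $\sum_{a\in S^\star}v_a=0$. Every other nonempty set sums to zero with probability $2^{-d}$. There are at most $n^k$ nonempty feasible sets, so for some choice $S^\star$ is the only one that sums to zero.

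Pick bits $c_a$ with $\sum_{a\in S^\star}c_a=1$ in $\mathbb F_2$. Let the data point $u$ be uniform in $\mathbb F_2^d$, and let $a$ cover $u$ when $\langle v_a,u\rangle+c_a=1$. Then $S^\star$ covers every point. Any other feasible set has linearly independent vectors, so it misses a $2^{-|S|}$ fraction of the points.

(b) The $J=(n/k)^k$ sets with one arm per block are the candidates. A data point is a uniform pair $(x,y)\in\{0,1\}^k\times\{0,1\}^k$ with $y$ of odd parity. The arm of $S^\star$ in block $j$ covers the point when $y_j=1$. Every other arm in block $j$ covers it when $x_j=1$. Then $S^\star$ covers every point, while any other feasible set reads $|S|$ independent fair bits. ∎

## D. Adversarial Rewards

We prove Theorem 5.8. Write $\mu_I=\sum_{t\in I}\mu_t$ and $\pi=\mu_{[1,T]}$. Set
$$N=\lceil hM\log_2(1+T)\rceil,\qquad K=5hN^{3/2},\qquad L=\ln(2|\mathbb S|T^3),$$
$$\gamma=T^{-1/3},\qquad\zeta=6\psi LT^{2/3},\qquad\eta=\frac{T^{-2/3}}{K\psi}.$$
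As before, $\psi=n^2k^3N^3$ and $\lambda=N\zeta$. Note that $\zeta\ge1$, so $\lambda\ge N$.

### D.1. The Algorithm

Time is divided into *stages*, each with a fixed dictionary. Stages are divided into *phases*, each with a fixed rule. The first dictionary is $\{\emptyset\}$. Every stage starts with the rule $p_S=0$ for $S\ne\emptyset$.

At time $t$, the agent explores each $Q\in\overline{\mathcal B}$ with probability $\gamma/\psi$. With the remaining probability, it plays a set drawn from a distribution $q_t$ on $\mathbb S$. If the reward is $y_t$, it sets
$$w_t[\chi_Q]=\frac\psi\gamma(1-y_t)\,\mathbf 1\{Q\text{ was explored at time }t\}.$$
This is conditionally unbiased for $\mu_t[\chi_Q]$. Extend $w_t$ linearly to polynomials supported on $\overline{\mathcal B}$.

The distribution $q_t$ comes from exponential weights with rate $\eta$, restarted in every phase. It uses the losses $\ell_t(U)=w_t[P_U]$, where $P_U$ is given by Lemma 5.3 for the current rule.

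After each step, let $I$ be the current stage so far, and let $w_I=\sum_{t\in I}w_t$. The phase ends if some residual has $w_I[r_S^2]>100h^2\lambda$. The agent then finds a measure $\nu$ with $|\nu[\chi_Q]-w_I[\chi_Q]|\le\zeta/2$ for all $Q\in\overline{\mathcal B}$, and proceeds as follows.

- If some $S$ has $D_\nu(S)>9h^2\lambda$, it adds the prefixes of $S$ and starts a new stage.
- Otherwise, it adopts the $\nu$-rule and starts a new phase in the same stage.

If no such $\nu$ exists, or $N$ updates have already been made, it starts a new phase with the same dictionary and rule.

### D.2. The Good Event

For fixed $Q\in\mathbb S$, consider the differences $w_t[\chi_Q]-\mu_t[\chi_Q]$, set to zero when $Q$ is outside the current closure. They are martingale differences whose absolute values and conditional variances are at most $b=\psi/\gamma$.

By Freedman's inequality (Freedman, 1975), their sum over a fixed interval exceeds $\sqrt{2TbL}+\frac23bL$ in absolute value with probability at most $2e^{-L}$. This threshold is at most $\zeta/2$.

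Let $\mathcal E$ be the event that no such deviation occurs for any set and interval. A union bound gives $\mathbb P(\mathcal E^c)\le1/T$. On $\mathcal E$, the measure $\mu_I$ is always a valid fit, every fitted $\nu$ is close to $\mu_I$, and
$$\big|w_I[r_S^2]-\mu_I[r_S^2]\big|\le2\lambda.\tag{5}$$

### D.3. The Number of Phases

Assume $\mathcal E$. By Lemma 5.1(a), every update adds a prefix with $D_{\mu_I}>\lambda$. Since $\pi\ge\mu_I$, that prefix also has $D_\pi>\lambda$. By Lemma 5.2, there are at most $N$ stages.

Consider a completed phase that is not the first in its stage. Let $I$ and $I'$ be the stage up to the start and the end of this phase. Lemma 5.1(b) gives $\mu_I[r^2]\le40h^2\lambda$ for all its residuals $r$. By (5), one of them has $\mu_{I'}[r^2]>98h^2\lambda$.

Atoms with $\mu_{I'}(C)<2\mu_I(C)$ contribute at most $80h^2\lambda$ to $\mu_{I'}[r^2]$. Atoms with $\mu_{I'}(C)<1/M$ contribute at most $4N\le4\lambda$, because $r^2\le4N$ pointwise. So some atom at least doubles its mass during the phase and ends with mass at least $1/M$.

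Masses are at most $T$, so each atom can do this at most $1+\log_2(MT)$ times in a stage. The total number of phases is therefore at most
$$\Phi=N\big(2+M(1+\log_2(MT))\big).$$

### D.4. Bias and Regret

Let $\beta_t=\sum_C\mu_t(C)\max_{U\in\mathbb S}|\chi_U(C)-P_U(C)|$, using the rule in force at time $t$. We always have $\beta_t\le1+K$.

On $\mathcal E$, consider a phase $J$. The stopping test did not fire before its last step, and that step adds at most $4N$ to $\mu_J[r_S^2]$. By (5), all residuals satisfy $\mu_J[r_S^2]\le106h^2\lambda$. Treating each atom separately and applying Lemma 5.3 gives
$$\sum_{t\in J}\beta_t\le M\max_U\mu_J\big[|\chi_U-P_U|\big]\le318Mh^4\sqrt N\lambda.$$
Accounting for $\mathcal E^c$, we obtain
$$\mathbb E\sum_t\beta_t\le318\,\Phi Mh^4\sqrt N\lambda+1+K.\tag{6}$$

Let $S^\star$ be the best fixed set, which is determined in advance. We have $\eta|\ell_t(U)|\le\eta K\psi/\gamma\le1$. The standard exponential weights inequality therefore holds on every phase $J$:
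$$\sum_{t\in J}\big(\langle q_t,\ell_t\rangle-\ell_t(S^\star)\big)\le\frac{\ln|\mathbb S|}\eta+\eta\sum_{t\in J}\langle q_t,\ell_t^2\rangle.$$

Given the past, $\ell_t(U)$ has mean $\mu_t[P_U]$, which is within $\beta_t$ of the true loss $\mu_t[\chi_U]$. Its second moment is at most $K^2\psi/\gamma$. The expected number of phases is at most $\Phi+1$, and exploration costs at most $\gamma T$ in expectation. Summing over the phases, the expected regret is at most
$$\gamma T+\frac{(\Phi+1)\ln|\mathbb S|}\eta+\frac{\eta TK^2\psi}\gamma+2\,\mathbb E\sum_t\beta_t.$$
The first three terms equal $\big(1+(\Phi+1)K\psi\ln|\mathbb S|+K\big)T^{2/3}$. By (6) and $\lambda=6N\psi LT^{2/3}$, the last term is $\tilde{\mathcal O}(\mathrm{poly}(n,M)\,T^{2/3})$. This proves Theorem 5.8. ∎
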